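# When Can the Optimal Sequential Test of a Coin Be Drawn on the Lattice?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pabbaraju, Valiant and Verma represent a sequential test of a coin's bias as a coloring of the (heads, tails) lattice, and show that a pair of parallel lines minimizes the Bayes risk. If the error probabilities are prescribed instead, the classical optimal test must in general randomize on these lines. We ask when a deterministic coloring does exactly as well.

For biases $1/2\pm\varepsilon$ and a prescribed total error, we determine exactly when colorings fill the optimal tradeoff between two consecutive parallel-line policies. For arbitrary Bernoulli hypotheses with both errors prescribed, we show that colorings are optimal at all small error levels if and only if the lines have rational slope and an explicit lattice-path inequality holds. For symmetric hypotheses this condition is $\varepsilon<0.3375\ldots$. For $\varepsilon\ge 1/\sqrt8$, colorings are suboptimal at almost every small pair of errors, and for irrational slopes they are optimal only on a set of Hausdorff dimension zero. The optimal colorings come from a greedy rule, which we analyze by swapping crossing paths.

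## 1 Introduction

A coin lands heads with probability $p_-$ or $p_+$, where $0<p_-<p_+<1$ are known. We are told how often we may err under each hypothesis, and we wish to identify the bias with as few tosses as possible on average.

Pabbaraju, Valiant and Verma [PVV25] describe a strategy for this task as a *policy*, that is, a coloring of the cells $(h,t)\in\mathbb Z_{\ge0}^2$. After $h$ heads and $t$ tails, the policy tosses again if the cell is white, declares $p_+$ if it is blue, and declares $p_-$ if it is red. For $p_\pm=1/2\pm\varepsilon$, they prove that every symmetric Bayes risk is minimized by a *linear policy* $\mathcal P_c$, which stops when $|h-t|=c$. This is Wald's Sequential Probability Ratio Test (SPRT).

The linear policies realize only a discrete sequence of error probabilities. To meet a target between those of $\mathcal P_c$ and $\mathcal P_{c+1}$ at the least cost, the classical solution randomizes, and so it is no longer a coloring. However, the lines $|h-t|=c$ contain infinitely many cells, and we may color each of them as we please. Can a well-chosen *dashed* line replace the randomization exactly?

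The answer depends on the coin. Coloring a line resembles choosing the digits of a number in a non-integer base, except that each digit changes the value of all later ones. If the probabilities of reaching successive cells decay slowly, every target has an expansion. If they decay quickly, holes appear. We locate this transition exactly, for every pair of Bernoulli hypotheses.

### 1.1 Main Results

A *test* is any sequential decision rule. It may randomize, and it may use the order of the tosses. We reserve the word *policy* for colorings. As in [PVV25], $\delta^\pm$ and $H^\pm$ denote the error probability and the expected number of tosses under $p_\pm$.

A total error $\sigma$ is *colorable* if some policy minimizes $H^++H^-$ among all tests with $\delta^++\delta^-\le\sigma$. Our first result concerns the setting of [PVV25].

**Theorem 1 (Between Two Linear Policies).** *Let $p_+=p=\frac12+\varepsilon$ and $p_-=q=\frac12-\varepsilon$. Let $\sigma_c=2q^c/(p^c+q^c)$ be the total error of $\mathcal P_c$. For $c\ge1$, every $\sigma\in[\sigma_{c+1},\sigma_c]$ is colorable if and only if*

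$$\frac{1}{1-4pq\cos^2\frac{\pi}{2c+2}}\ \ge\ \frac12+\frac{p^c+q^c}{p^{c+1}+q^{c+1}}. \tag{1}$$

*If (1) fails, then an open subinterval contains no colorable value.*

Condition (1) never holds for $c=1$. It holds for all $c\ge2$ exactly when $\varepsilon\le\sqrt{3/28}=0.3273\ldots$, and for all large $c$ exactly when $\varepsilon<0.3928\ldots$ (see Remark 14).

Our main result allows arbitrary hypotheses and prescribes the two errors separately. A pair $\delta=(\delta^+,\delta^-)$ is *colorable* if some policy minimizes $H^++H^-$ among all tests whose errors are at most $\delta^+$ and $\delta^-$. For small $\delta$, such a policy also minimizes $H^+$ and $H^-$ individually (Theorem 4 and Corollary 5).

Write $q_\pm=1-p_\pm$. The boundary lines of the SPRT have slope

$$\rho=\frac{\log(p_+/p_-)}{\log(q_-/q_+)}.$$

When $\rho=k/l$ in lowest terms, set $N=k+l$ and

$$z=p_+^lq_+^k=p_-^lq_-^k,\qquad \lambda=\frac{N^N}{k^kl^l}\,z,\qquad G=\exp\Bigg(\sum_{j\ge1}\binom{Nj}{lj}\frac{z^j}{Nj}\Bigg).$$

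We will see that $0<\lambda<1$.

**Theorem 2 (When Policies Suffice).** *There exists $\delta_0>0$ such that every pair in $(0,\delta_0)^2$ is colorable if and only if $\rho$ is rational and*

$$\frac{\lambda}{1-\lambda}>G. \tag{2}$$

*If $\rho$ is rational and (2) fails, then every square $(0,\delta_0)^2$ contains a nonempty open set of pairs that are not colorable.*

Condition (2) requires $\lambda>1/2$, and it holds whenever $\lambda\ge0.55$. For $p_\pm=1/2\pm\varepsilon$ it reads

$$8\varepsilon^3+12\varepsilon^2-2\varepsilon<1,\qquad\text{that is,}\qquad \varepsilon<0.3375\ldots$$

(see Remark 12). Not far beyond this threshold, almost no pair is colorable.

**Theorem 3 (When Policies Almost Never Suffice).** *Let $\delta_0$ be sufficiently small, and let $\mathcal C$ be the set of colorable pairs in $(0,\delta_0)^2$.*

1. *If $\rho$ is irrational, then $\mathcal C$ has Hausdorff dimension zero.*
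2. *If $\rho$ is rational and $\lambda\le1/2$, then $\mathcal C$ has area zero and Hausdorff dimension at most $\log4/\log(1/\lambda)$.*

The number of heads is a sufficient statistic, so nothing is lost by restricting to policies when one minimizes a Bayes risk, as in [PVV25]. With prescribed errors the restriction matters, even among deterministic tests. When $\rho$ is rational and (2) fails, there are error levels at which an optimal deterministic test exists, but every such test must remember the order of the tosses (Proposition 15).

## 2 Related Work

The optimality of the SPRT is due to Wald and Wolfowitz [WW48]; see also [Leh59, BW63]. Wijsman [Wij63] studied SPRTs with arbitrary behavior on the thresholds. He showed that, for fixed thresholds, their error pairs form the convex hull of four extreme points, and he met prescribed errors by mixing the four corresponding tests. This is the closest earlier work. Our question is how much of Wijsman's convex set remains when the decision must be a function of the counts. More recently, Fischer and Ramdas [FR24] reduced the loss caused by Wald's approximate thresholds, without claiming exact optimality.

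General theorems on eliminating randomization, from Dvoretzky, Wald and Wolfowitz [DWW51] to Feinberg and Piunovskiy [FP19], assume atomless distributions and do not apply to coins. For the simple symmetric random walk, Cox and Obłój [CO08] found a fractal structure in the laws attainable by uniformly integrable non-randomized stopping times. Their stopping times may depend on the whole path. He, Hu, Obłój and Zhou [HHOZ19] embed every centered law by a Markovian rule, but their rule randomizes.

Two ideas in our proofs are borrowed. The first is to replace a lottery by a deterministic schedule of geometrically decaying contributions. This goes back to Kakeya's criterion for the subsums of a series to fill an interval [Kak14], and it is used in repeated games by Sorin [Sor86] and by Fudenberg and Maskin [FM91]. In those settings the weights are fixed in advance, whereas ours depend on all earlier choices on both boundaries. The second is to exchange the ends of two crossing paths, as in Karlin and McGregor [KM59].

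## 3 Preliminaries and Proof Overview

### 3.1 Preliminaries

The *time* of the cell $(h,t)$ is $h+t$, and its log-likelihood ratio is

$$\Lambda=h\log(p_+/p_-)-t\log(q_-/q_+).$$

For $A<0<B$, an *$(A,B)$-test* continues when $A<\Lambda<B$ and stops when $\Lambda\notin[A,B]$. On the thresholds it may stop or continue by any rule. On stopping, it declares $p_+$ if $\Lambda\ge B$ and $p_-$ if $\Lambda\le A$. We use the following classical facts.

**Theorem 4 (Classical Theory of the SPRT).**

1. [WW48; Leh59, §3.12; BW63] *For all $A<0<B$, there are $w_+,w_->0$ such that the tests minimizing $w_+\delta^++w_-\delta^-+H^++H^-$ are exactly the $(A,B)$-tests. Each $(A,B)$-test minimizes both $H^+$ and $H^-$ among tests with no larger errors.*
2. [Wij63] *Every sufficiently small pair of positive numbers is the error pair of an $(A,B)$-test for some $A<0<B$.*

**Corollary 5.** *If $\delta$ is the error pair of an $(A,B)$-test, then the tests that minimize $H^++H^-$ subject to errors at most $\delta$ are exactly the $(A,B)$-tests with error pair $\delta$.*

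*Proof.* Let $H$ be the value of $H^++H^-$ for the given test. A test with errors $\tilde\delta\le\delta$ has value $\tilde H\ge H+w\cdot(\delta-\tilde\delta)\ge H$. Equality holds throughout exactly when it is an $(A,B)$-test and $\tilde\delta=\delta$. ∎

Let $C_0$ bound the change in $\Lambda$ in one toss. Changing measure at the stopping time shows that every $(A,B)$-test satisfies

$$e^{A-C_0}(1-\delta^-)\le\delta^+\le e^{A},\qquad e^{-B-C_0}(1-\delta^+)\le\delta^-\le e^{-B}. \tag{3}$$

Thus both errors are small exactly when $-A$ and $B$ are both large.

Let $p_*\in(p_-,p_+)$ be the bias under which $\Lambda$ has zero drift. Every linear form in $(h,t)$ is a combination of $h+t$ and $\Lambda$. Hence a trajectory $\gamma$ of length $n$ satisfies

$$\Pr\nolimits_{p_\pm}[\gamma]=e^{-nD+\theta_\pm\Lambda}\,\Pr\nolimits_{p_*}[\gamma] \tag{4}$$

for some constants $\theta_\pm$, where $D=\mathrm{KL}(p_*\|p_+)=\mathrm{KL}(p_*\|p_-)>0$.

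**Rational slopes.** Suppose that $\rho=k/l$ in lowest terms. The *level* of a cell is the integer $d=kh-lt$, and $\Lambda=\kappa d$ for a constant $\kappa>0$. Cells with the same time have levels that are congruent modulo $N$. Consecutive cells on one level are $N$ tosses apart, and each path between them has probability $z$ under either hypothesis. We have $p_*=l/N$, so (4) gives $\lambda=e^{-ND}<1$.

For integers $a,b\ge1$, we abbreviate "$(-\kappa a,\kappa b)$-test" to *$[a,b]$-test*. Every $(A,B)$-test is an $[a,b]$-test with $a=\lceil -A/\kappa\rceil$ and $b=\lceil B/\kappa\rceil$. A policy that is an $[a,b]$-test is an *$[a,b]$-policy*. After recoloring unreachable cells, it is white on the levels in $(-a,b)$, blue above $b$, and red below $-a$. Its only freedom is on the *boundary levels* $-a$ and $b$.

A path is *admissible* for a policy if all its cells, except possibly the last, are white. The *mass* of a cell is the probability under $p_+$ that the policy arrives there.

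Let $e_j$ count the paths of length $Nj$ that end on their starting level and never rise above it.

**Theorem 6 (Bizley [Biz54]).** *As formal power series,*

$$\sum_{j\ge0}e_jx^j=\exp\Bigg(\sum_{j\ge1}\binom{Nj}{lj}\frac{x^j}{Nj}\Bigg).$$

By reversal, $e_j$ also counts the paths that never fall below their starting level. For $j\ge1$ we have $\frac1{Nj}\binom{Nj}{lj}\le e_j\le\binom{Nj}{lj}$, and therefore

$$G=\sum_{j\ge0}e_jz^j,\qquad e_jz^j\le\lambda^j,\qquad (e_jz^j)^{1/j}\to\lambda. \tag{5}$$

### 3.2 Proof Overview

By Corollary 5, we must decide whether $[a,b]$-policies realize every error pair of an $[a,b]$-test. In Step 1 we replace the error pair by two more convenient coordinates, the expected numbers of tosses made from the two boundary levels. We treat these as budgets that a policy has to spend exactly.

Condition (2) has a simple interpretation. Suppose that the upper boundary is entirely white, and consider a late cell on it of mass $m$. The later cells on that boundary have total mass about $m\lambda/(1-\lambda)$. Coloring our cell blue removes about $Gm$ tosses from the boundary, because the stopped trajectories would have returned to it. So (2) says that the later cells together can compensate for the current one.

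The difficulty is that this comparison is needed at every cell and after every history of earlier choices. Step 2 gives a bound that is uniform over all colorings, and Step 3 uses it to show that a greedy rule never overspends. Step 4 finds a hole when (2) fails, including in the case of equality. Step 5 bounds the dimension by counting policies. Theorem 1 needs a finer argument, in which the two boundaries share one budget, and we prove it in Section 5.

## 4 Proof of the Characterization

In Steps 1–4 the slope is rational, $(p,q)=(p_+,q_+)$, and probabilities are taken under $p_+$ unless stated otherwise.

### Step 1: Replacing the errors by budgets

Fix $a,b\ge1$. For an $[a,b]$-test and a boundary level $i\in\{-a,b\}$, let $x_i$ be the expected number of tosses made from level $i$. Let $y_i$ be the probability of stopping on level $i$.

The *inner walk* tosses until its level lies outside $(-a,b)$. Let $\pi_i(d)$ be the probability that the inner walk started on level $d$ ends on level $i$. In particular, $\pi_i(d)=\mathbf 1\{d=i\}$ for $d\notin(-a,b)$.

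An *excursion* from a boundary level $j$ consists of one toss followed by the inner walk. It ends on level $i$ with probability

$$Q_{ji}=p\,\pi_i(j+k)+q\,\pi_i(j-l).$$

Both row sums of the $2\times2$ matrix $Q$ are less than $1$, since the first toss may leave $[-a,b]$. An $[a,b]$-test consists of the inner walk followed by some number of excursions. Counting visits to level $i$ gives

$$x_i+y_i=\pi_i(0)+\sum_jx_jQ_{ji}. \tag{6}$$

**Claim 7 (Budgets Determine Errors).** *The error pair of an $[a,b]$-test is an invertible affine function of $x=(x_{-a},x_b)$. This function does not depend on the test.*

*Proof.* Let $r_b^\pm>0$ be the probability under $p_\pm$ that an excursion from $b$ ends at or below $-a$. Let $r_a^\pm>0$ be the probability that an excursion from $-a$ ends at or above $b$. These are the excursions that change the verdict. Under $p_-$, the expected number of tosses from level $i$ is $e^{-\kappa i}x_i$. Writing $\delta_{\rm in}^\pm$ for the errors of the inner walk, we get

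$$\delta^+=\delta^+_{\rm in}+r_b^+x_b-r_a^+x_{-a},\qquad \delta^-=\delta^-_{\rm in}-e^{-\kappa b}r_b^-x_b+e^{\kappa a}r_a^-x_{-a}. \tag{7}$$

A change of measure gives $r_b^+\le e^{-\kappa(a+b)}r_b^-$ and $r_a^-\le e^{-\kappa(a+b)}r_a^+$. Hence $e^{\kappa a}r_b^+r_a^-<e^{-\kappa b}r_b^-r_a^+$, so the determinant is nonzero. ∎

We also set $G_i=1/(1-Q_{ii})$. Thus $G_b$ is the expected number of visits to $b$, starting from $b$ and counting the initial visit, before the walk leaves $(-a,b]$. It is obtained from the sum $\sum_je_jz^j$ by discarding the paths that descend by $a+b$ or more. The same reasoning applies to $G_{-a}$, so $1\le G_i\le G$.

### Step 2: Bounding the decay along a boundary

**Lemma 8 (Slow Decay).** *Let $0<\lambda'<\lambda$. For all sufficiently large $a$ and $b$, the following holds in every $[a,b]$-policy. If $Y$ is a white boundary cell and $Y'$ is the next cell on its level, then*

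$$\operatorname{mass}(Y')\ge\lambda'\operatorname{mass}(Y).$$

*Proof.* By (5), there is $J\ge1$ with $ze_{J+1}/e_J\ge\lambda'$. Take $a,b\ge N^2(J+1)$. We treat the level $b$. The argument for $-a$ is the same with heads and tails exchanged.

Let $n$ be the time of $Y$, so that $n\ge b/k\ge NJ$. Let $O=Y-J(l,k)\in\mathbb Z^2$ be the point on level $b$ at time $n-NJ$. Fix any cell $X$ at that time, and consider a pair of paths:

- $\gamma$ is an admissible path from $X$ to $Y$;
- $\eta$ is one of the $e_{J+1}$ paths from $O$ to $Y'$ that never rise above $b$, with no regard to colors.

The path $\eta$ is weakly above $\gamma$ at time $n-NJ$, and weakly below it at time $n$. The difference of their levels is a multiple of $N$ that changes by at most $N$ per toss. So the paths meet. Exchange their continuations at the *last* meeting time $\tau\le n$.

One of the new paths runs from $O$ to $Y$ without rising above $b$. There are $e_J$ such paths.

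The other runs from $X$ to $Y'$, and we claim that it is admissible. Up to time $\tau$ it follows $\gamma$, all of whose cells are white, including $Y$. At times in $(\tau,n]$ it lies strictly below $\gamma$, and hence strictly below $b$. At times in $(n,n+N)$ there is no cell on level $b$, so it again lies strictly below $b$. Finally, it stays above $-a$, because it reaches $b$ in $N(J+1)$ steps and $b\ge kN(J+1)$.

The exchange is injective, since repeating it restores the original pair. If $\nu(X,\cdot)$ counts admissible paths from $X$, we conclude that

$$\nu(X,Y)\,e_{J+1}\le\nu(X,Y')\,e_J.$$

A path from $X$ to $Y'$ has $z$ times the probability of a path from $X$ to $Y$. Weighting by the mass of $X$ and summing over $X$ proves the lemma. ∎

### Step 3: Coloring the boundaries greedily

**Lemma 9 (Greedy Coloring).** *Suppose that (2) holds. For all sufficiently large $a$ and $b$, every $[a,b]$-test has the same vector $x$ as some $[a,b]$-policy.*

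*Proof.* Choose $\lambda'<\lambda$ with $\lambda'/(1-\lambda')\ge G$, and take $a,b$ as in Lemma 8. Initialize four budgets $x_i,y_i$ to their values for the given test. We color the boundary cells in order of time. Let $u_n(d)$ be the mass at time $n$ and level $d$, which depends only on colors at earlier times. A boundary cell on level $i$ with mass $m=u_n(i)$ is treated as follows.

> If $y_i\ge m$, stop at the cell and subtract $m$ from $y_i$. Otherwise, color the cell white and subtract $m$ from $x_i$.

We claim that, just before time $n$ is processed, the budgets are nonnegative and satisfy

$$x_i+y_i=U_i(n)+\sum_jx_jQ_{ji},\qquad\text{where } U_i(n)=\sum_du_n(d)\pi_i(d). \tag{8}$$

For $n=0$ this is (6). Since $\pi_i$ is harmonic on $(-a,b)$,

$$U_i(n+1)=U_i(n)-u_n(i)+\sum_{j\text{ white at time }n}u_n(j)Q_{ji},$$

where $j$ ranges over boundary levels. Hence the rule preserves (8). It also keeps $y_i$ nonnegative.

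It remains to show that $y_i<m$ implies $x_i\ge m$. Consider an auxiliary policy that uses our colors before time $n$. From time $n$ on, it is white on level $i$ and stops on the other boundary level. Its expected number of visits to level $i$ from time $n$ on is $G_iU_i(n)$. By Lemma 8, its successive cells on that level have masses at least $m,\lambda'm,\lambda'^2m,\dots$. Therefore

$$G_iU_i(n)\ge\frac{m}{1-\lambda'}\ge(1+G_i)m.$$

Dropping the nonnegative term with $j\ne i$ from (8), we obtain

$$x_i\ge G_i\big(U_i(n)-y_i\big)\ge G_i\big(U_i(n)-m\big)\ge m. \tag{9}$$

This proves the claim.

The budgets now decrease to nonnegative limits $\bar x_i,\bar y_i$. The walk leaves $[-a,b]$ almost surely, so $U_i(n)\to0$. Summing (8) over $i$ and passing to the limit gives

$$\sum_i(\bar x_i+\bar y_i)=\sum_j\bar x_j\sum_iQ_{ji}.$$

The row sums of $Q$ are less than $1$, so $\bar x=0$. Thus the white cells on level $i$ have total mass equal to the initial value of $x_i$. ∎

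### Step 4: Finding a hole

We first record an observation about ordering tosses. Let $I$ be an interval of at least $N$ integer levels. From any $d\in I$, at least one of $d+k$ and $d-l$ lies in $I$. It follows that *any collection of heads and tails that leads from one level of $I$ to another can be ordered so as to stay in $I$*. Indeed, while both kinds of toss remain, we use one that stays in $I$. Once only one kind remains, the path is monotone.

**Lemma 10 (Holes).** *Suppose that (2) fails. For all sufficiently large $a+b$, there is a nonempty open set of vectors $x$ that are realized by $[a,b]$-tests but by no $[a,b]$-policy.*

*Proof.* Let $W=a+b\ge N$ and $I=(-a,b]$. Let $\mathcal R$ be the policy that is white exactly on $I$. Denote by $m_0,m_1,\dots$ the masses of its successive cells on level $b$.

Let $K$ be the $N$-step transition matrix of the walk killed on leaving $I$, restricted to the levels congruent to $b$ modulo $N$. By the observation, $K$ has positive entries from $d$ to each of $d-N,d,d+N$ that lies in $I$. So $K$ is primitive. The observation also shows that the walk from the origin can stay in $I$ for any length of time. By the Perron–Frobenius theorem,

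$$m_j\sim C\mu^j,$$

where $C>0$ and $\mu$ is the spectral radius of $K$.

We compare $\mu$ with $\lambda$, and $G_b$ with $G$. By (4), the corresponding matrix for the bias $p_*$ has spectral radius $\mu/\lambda$. Under $p_*$ the level is a martingale whose steps have variance $kl\ge1$. By optional stopping, its exit time $\tau$ from $I$ satisfies $\mathbb E\tau\le(W+N)^2$ from every starting level. If we start from the normalized left Perron vector, then $\Pr[\tau>Nj]=(\mu/\lambda)^j$. Summing over $j$ gives $1/(1-\mu/\lambda)\le(W+N)^2$, that is,

$$\lambda-\mu\ge\frac{\lambda}{(W+N)^2}.$$

On the other hand, a path counted by $e_j$ descends by at most $klj$. So (5) gives

$$G-G_b\le\frac{\lambda^{W/(kl)}}{1-\lambda}.$$

The first gap is at least inverse polynomial in $W$, and the second is exponentially small. The function $t/(1-t)$ has derivative at least $1$ on $[0,1)$. For large $W$ we therefore have

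$$\frac{\mu}{1-\mu}\le\frac{\lambda}{1-\lambda}-\frac{\lambda}{(W+N)^2}\le G-\frac{\lambda}{(W+N)^2}<G_b.$$

We can thus fix a large $j$ such that

$$T:=\sum_{i>j}m_i<G_bm_j,\qquad\text{and}\qquad m_j\le m_i\ \text{ for all } i\le j\text{ with }m_i>0.$$

Let $X=\sum_im_i$ be the value of $x_b$ for $\mathcal R$. Consider any $[a,b]$-policy with $x_{-a}=0$. It stops no later than $\mathcal R$ on every trajectory. There are two cases.

**Case 1:** It is white at every cell on level $b$ with index $i\le j$ and $m_i>0$. Then $x_b\ge X-T$.

**Case 2:** It stops at one of these cells. The first such cell is reached with probability $m_i\ge m_j$. From there, $\mathcal R$ would make on average $G_b$ tosses from level $b$. Hence $x_b\le X-G_bm_j$.

So no policy has $x_{-a}=0$ and $X-G_bm_j<x_b<X-T$. This interval is nonempty and lies in $[0,X]$. Mixtures of $\mathcal R$ and the inner walk realize all of it.

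Finally, $x$ depends continuously on the colors of the boundary cells in the product topology, because the exit time from $[-a,b]$ has finite mean. Hence the vectors realized by policies form a compact set. The vectors realized by tests form a convex set with nonempty interior, since it contains the origin and a nonzero point on each axis. We have found a point of the convex set outside the compact set, and all nearby interior points of the convex set also lie outside it. ∎

### Step 5: Counting policies

In this step the slope is arbitrary.

**Claim 11 (Few Policies).** *Fix $L>0$. Let $\mathcal C_L$ be the set of error pairs of policies that are $(A,B)$-tests for some $-L\le A<0<B\le L$. If $\rho$ is irrational, then $\dim_H\mathcal C_L=0$. If $\rho$ is rational, then $\dim_H\mathcal C_L<\log4/\log(1/\lambda)$.*

*Proof.* Under $p_*$, the probability that $|\Lambda|\le L$ throughout the first $n$ tosses decays exponentially. By (4), under $p_\pm$ this probability is $O(e^{-n(D+\zeta)})$ for some $\zeta=\zeta(L)>0$. So if two of our policies agree up to time $n$, their errors differ by $O(e^{-n(D+\zeta)})$.

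If $\rho$ is irrational, distinct cells have distinct values of $\Lambda$. Each policy is then determined by the interval of values on which it is white. There are $O(n^2)$ cells up to time $n$, and hence $O(n^4)$ possible colorings of them. Thus $\mathcal C_L$ is covered by polynomially many exponentially small squares, and it has dimension zero.

If $\rho$ is rational, there are finitely many choices of $a$ and $b$. Each has at most $2(n/N+1)$ boundary cells up to time $n$. So there are $O(4^{n/N})$ colorings, and

$$\dim_H\mathcal C_L\le\frac{\log4}{N(D+\zeta)}<\frac{\log 4}{\log(1/\lambda)}.\qquad∎$$

### Putting everything together

*Proof of Theorem 3.* By Theorem 4 and Corollary 5, we have $\mathcal C\subseteq\bigcup_{L\in\mathbb N}\mathcal C_L$. Hausdorff dimension is stable under countable unions, so Claim 11 gives both dimension bounds. If $\lambda\le1/2$, each $\mathcal C_L$ has dimension less than $2$, and hence area zero. ∎

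*Proof of Theorem 2.* If $\rho$ is irrational, Theorem 3 shows that no square $(0,\delta_0)^2$ consists of colorable pairs. So let $\rho$ be rational.

Suppose that (2) holds. By Theorem 4 and (3), every sufficiently small $\delta$ is the error pair of an $[a,b]$-test with $a$ and $b$ large enough for Lemma 9. That lemma and Claim 7 give an $[a,b]$-policy with the same errors. This policy is optimal by Corollary 5.

Suppose that (2) fails, and take $a=b$ large. Lemma 10 and Claim 7 give a nonempty open set of error pairs that are realized by $[a,b]$-tests but by no $[a,b]$-policy. These pairs are not colorable by Corollary 5, and they lie in $(0,e^{-\kappa a}]^2$ by (3). ∎

**Remark 12 (Location of the Threshold).** Since $G\ge1$, condition (2) forces $\lambda>1/2$. For a bound in the other direction, note that $\binom{Nj}{lj}z^j/\lambda^j$ is the probability that a $\mathrm{Bin}(Nj,l/N)$ variable equals its mean $lj$. The two neighboring values have $\frac{lj}{lj+1}$ and $\frac{kj}{kj+1}$ times this probability, so it is at most $1/2$. Hence $G\le(1-\lambda)^{-1/4}$, and (2) holds for $\lambda\ge0.55$.

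For symmetric hypotheses, $k=l=1$, $\lambda=1-4\varepsilon^2$, and the $e_j$ are the Catalan numbers. Then $G=1/p_+$, and (2) becomes $8\varepsilon^3+12\varepsilon^2-2\varepsilon<1$. Also, $\lambda\le1/2$ exactly when $\varepsilon\ge1/\sqrt8$.

## 5 Proof of the Exact Criterion for the Total Error

We now prove Theorem 1. Here $k=l=1$, $d=h-t$, $z=pq$, and $a=b=c$. Put $\alpha=p/q$ and $s=\sqrt z$.

### Step 1: Merging the two budgets

Take weights $(w_+,w_-)$ from Theorem 4 for the $[c,c]$-tests. By symmetry, $(w_-,w_+)$ gives the same minimizers, and hence so does the average of the two. Mixtures of $\mathcal P_c$ and $\mathcal P_{c+1}$ are $[c,c]$-tests, and they realize every $\sigma\in[\sigma_{c+1},\sigma_c]$. The proof of Corollary 5 now shows that such a $\sigma$ is colorable exactly when it is the total error of a $[c,c]$-policy.

Give a path of length $n$ the *weight* $s^n$. Let $v_n(d)=\alpha^{-d/2}u_n(d)$ be the total weight of the admissible paths from the origin to level $d$ at time $n$. We call this the weight of that cell. Let

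$$\xi=\alpha^{-c/2}x_c+\alpha^{c/2}x_{-c},$$

which for a policy is the total weight of its white boundary cells. In (7) we have $r_b^+=r_a^-=:r$ and $r_b^-=r_a^+=\alpha^{2c}r$. Therefore

$$\delta^++\delta^-=\sigma_c-r\alpha^{c/2}(\alpha^c-1)\,\xi.$$

So we must decide whether policies realize every $\xi\in[0,X]$, where $X$ is now the value of $\xi$ for $\mathcal P_{c+1}$.

Let $\Gamma(d)$ be the total weight of the paths, of any length $\ge 0$, that start on level $d$, stay in $[-c,c]$, and end on a boundary level. Then $X=\Gamma(0)$, and

$$\Gamma(d)=\mathbf 1\{|d|=c\}+s\Gamma(d-1)+s\Gamma(d+1)\quad(|d|\le c),\qquad\Gamma(\pm(c+1))=0.$$

Since $2s<1$, this system has a unique solution. On $[-c,c]$ it is $\Gamma(d)=\varphi(d)/(s\varphi(c+1))$, where $\varphi(d)=\alpha^{d/2}+\alpha^{-d/2}$. Define

$$g_c=\Gamma(\pm c)=\frac{p^c+q^c}{p^{c+1}+q^{c+1}},\qquad\lambda_c=4z\cos^2\frac{\pi}{2c+2},\qquad\Delta_c=\frac{2}{1-\lambda_c}-2g_c.$$

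Condition (1) says that $\Delta_c\ge1$. We need the following two estimates, whose proof is deferred to Appendix A.

**Claim 13 (Balanced Boundaries).** *Consider any $[c,c]$-policy at a time $n\ge c$ with $n\equiv c\pmod 2$. Let $m\le M$ be the weights of the two boundary cells, and let $R=\sum_{|d|<c}v_n(d)\Gamma(d)$. Then*

$$R\ge\Delta_c\,\frac{m+M}{2}\qquad\text{and}\qquad M\le2m.$$

### Step 2: Filling the interval when (1) holds

Fix a target in $[0,X]$. We color in order of time, subtracting the weight of each white boundary cell from the target. We keep the remainder in $[0,V_n]$, where

$$V_n=\sum_{|d|\le c}v_n(d)\Gamma(d).$$

This holds initially, since $V_0=X$. At a time with no boundary cells, $V_{n+1}=V_n$.

At any other time, $V_n=R+g_c(m+M)$. If the boundary cells that we color white have total weight $w\in\{0,m,M,m+M\}$, then $V_{n+1}=R+(g_c-1)w$. This choice preserves the invariant exactly when the current remainder lies in

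$$[\,w,\ R+g_cw\,].$$

Since $\Delta_c\ge1$ and $g_c\ge1$, Claim 13 gives

$$m\le R,\qquad M\le2m\le R+g_cm,\qquad m+M\le R+g_cM.$$

So the four intervals cover $[0,V_n]$, and a valid choice always exists. Since $V_n\to0$, the resulting policy meets the target exactly.

### Step 3: Finding a hole when (1) fails

Suppose that $\Delta_c<1$. We first check that $\lambda_c<1/2$. For $c=1$ we have $\lambda_1=2z<1/2$. For $c\ge2$ we have $\lambda_c\ge3z$. The sequence $g_c$ is strictly decreasing by the Cauchy–Schwarz inequality, so

$$g_c\le g_2=1+\frac{z}{1-3z}\le1+\frac{\lambda_c}{3(1-\lambda_c)}.$$

Hence $\Delta_c\ge\frac43\lambda_c/(1-\lambda_c)$, which forces $\lambda_c<3/7$.

Let $m_j>0$ be the weight of each boundary cell of $\mathcal P_{c+1}$ at time $c+2j$, and let $R_j$ be the corresponding value of $R$. Then

$$R_j+2g_cm_j=2\sum_{i\ge j}m_i.$$

The two-step weight matrix on the levels $d\equiv c\pmod 2$ in $[-c,c]$ is primitive. It has the positive eigenvector $\cos\frac{\pi d}{2c+2}$, with eigenvalue $\lambda_c$. So $m_j\sim C\lambda_c^j$ with $C>0$, and $R_j/m_j\to\Delta_c<1$. Since $\lambda_c<1/2$, we can fix $j$ such that $R_j<m_j$ and $2m_j\le m_i$ for all $i<j$.

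Suppose that a $[c,c]$-policy stops at a boundary cell before time $c+2j$, or at both boundary cells at that time. Consider the first time at which it stops on a boundary. The cells where it then stops have total weight at least $2m_j$. Comparing with $\mathcal P_{c+1}$ gives

$$\xi\le X-2g_cm_j.$$

Every other $[c,c]$-policy satisfies

$$\xi\ge2\sum_{i<j}m_i+m_j=X-2g_cm_j+(m_j-R_j).$$

Thus policies miss an open subinterval of $[0,X]$ of length $m_j-R_j>0$. This proves Theorem 1. ∎

**Remark 14 (Thresholds in Theorem 1).** The sequence $\Delta_c$ is strictly increasing, with

$$\Delta_1=0,\qquad\Delta_2=\frac{4z}{1-3z},\qquad\lim_{c\to\infty}\Delta_c=\frac{1}{2\varepsilon^2}-\frac2p.$$

So (1) holds for all $c\ge2$ exactly when $z\ge1/7$, that is, when $\varepsilon^2\le3/28$. It holds for all large $c$ exactly when $4\varepsilon^3+10\varepsilon^2-2\varepsilon<1$, that is, when $\varepsilon<0.3928\ldots$. Otherwise it holds for no $c$.

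## 6 Generalizations and Future Work

Theorem 2 identifies two obstructions to coloring: an irrational slope, and the failure of (2). Only the first survives if a deterministic test may use the order of the tosses.

**Proposition 15 (Remembering the Order).** *Deterministic tests attain the minimum of $H^++H^-$ at all sufficiently small error pairs if and only if $\rho$ is rational.*

*Proof.* Suppose that $\rho$ is irrational. At most two cells lie on the thresholds of an $(A,B)$-test, and finitely many trajectories lead to them. So there are countably many ways to choose these cells and a deterministic behavior on them. For each choice, the covering argument of Claim 11 applies. The small pairs at which a deterministic test is optimal therefore have dimension zero.

Suppose that $\rho$ is rational. Apply the rule of Lemma 9 to the trajectories that reach a boundary at time $n$ one by one, before advancing the interior trajectories. Identity (8) is preserved, with $U_i$ summed over all trajectories not yet stopped. By (9) and $G_i\ge1$, it suffices to prove the following. When a trajectory of probability $\omega$ is processed on level $i$, the interior cells at time $n$ contribute at least $\omega$ to $U_i$.

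Take $i=b$, the other case being symmetric. Consider the cell on level $b-N$ at time $n$. Each trajectory to it has probability $\omega q/p$. For large $a+b$, tossing $k-1$ tails and then $l+1$ heads shows that $\pi_b(b-N)\ge zp/q$. So we only need $L=\lceil1/z\rceil$ trajectories that reach this cell while staying in $(-a,b)$.

The cell has at least one tail and at least $b/k-1$ heads. For large $a$ and $b$, the $L$ trajectories of length $L$ with exactly one tail stay in $(-a,b)$. Each of them extends to the cell within $(-a,b)$, by the observation preceding Lemma 10. We conclude as in the proof of Theorem 2. ∎

Several questions remain open. When $\lambda>1/2$ but (2) fails, we know that the colorable set has holes, but we have not determined whether it has positive area near the origin. For symmetric hypotheses, this is the window $0.3375\ldots\le\varepsilon<0.3535\ldots$. We also do not know whether the dimension bound in Theorem 3 is attained.

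For irrational slopes, it would be interesting to estimate how many extra tosses the best policy needs. We expect the answer to depend on the rational approximations of $\rho$. Finally, one can ask the same questions for dice. The boundaries then become hyperplanes, and the planar crossing argument of Lemma 8 would need a replacement.

## Appendix A: Proof of Claim 13

**The lower bound on $R$.** Let $\psi(d)=\cos\frac{\pi d}{2c+2}$. This function is even, is positive on $[-c,c]$, vanishes at $\pm(c+1)$, and satisfies

$$s\psi(d-1)+s\psi(d+1)=\sqrt{\lambda_c}\,\psi(d). \tag{10}$$

For $|d|\le c$ with $d\equiv n\pmod2$, put

$$f_n(d)=\frac{v_n(d)+v_n(-d)}{\psi(d)}.$$

We show by induction on $n$ that $f_n$ is nonincreasing in $|d|$. This is clear for $n=0$. Define $\tilde f_n$ in the same way as $f_n$, but counting only white cells. This can only lower the values at $\pm c$, so $\tilde f_n$ is also even and nonincreasing in $|d|$.

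By (10), $f_{n+1}(d)/\sqrt{\lambda_c}$ is the average of $\tilde f_n(d-1)$ and $\tilde f_n(d+1)$ with weights proportional to $\psi(d-1)$ and $\psi(d+1)$. The levels $\pm(c+1)$ receive weight zero. So for $0\le d\le c-2$ with $d\equiv n+1 \pmod 2$,

$$f_{n+1}(d)\ge\sqrt{\lambda_c}\,\tilde f_n(d+1)\ge f_{n+1}(d+2).$$

This completes the induction.

Now let $n\equiv c\pmod 2$, and let all sums run over $d\equiv c\pmod 2$ with $|d|\le c$. A path from such a level to $\pm c$ has even length. Hence (10) gives

$$\sum_d\psi(d)\Gamma(d)=2\psi(c)\sum_{j\ge0}\lambda_c^j=\frac{2\psi(c)}{1-\lambda_c}.$$

Since $\Gamma$ is even and $f_n(c)=(m+M)/\psi(c)$, we obtain

$$R+g_c(m+M)=\frac12\sum_df_n(d)\psi(d)\Gamma(d)\ge\frac{f_n(c)}2\sum_d\psi(d)\Gamma(d)=\frac{m+M}{1-\lambda_c}.$$

This is the first inequality.

**The bound $M\le2m$.** By symmetry, it suffices to show that $v_n(c)\le2v_n(-c)$ for every $[c,c]$-policy $\mathcal P$. Let $\mathcal R$ be the policy that is white exactly on $I=[1-c,c]$. Let $\bar v_n$ denote its weights, and note that $\bar v_n(-c)>0$.

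Take two paths of length $n$ from the origin: a path $\gamma$ that is admissible for $\mathcal P$ and ends on $c$, and a path $\eta$ that is admissible for $\mathcal R$ and ends on $-c$. After their last meeting and before time $n$, their levels satisfy $-c<\eta<\gamma\le c$. Exchange their continuations at that meeting. We get a path that is admissible for $\mathcal P$ and ends on $-c$, and a path that is admissible for $\mathcal R$ and ends on $c$. The exchange is injective, so

$$v_n(c)\,\bar v_n(-c)\le v_n(-c)\,\bar v_n(c).$$

It remains to show that $\bar v_n(c)\le2\bar v_n(-c)$. Let $F(d)$ count the paths of length $n-1$ from $d$ to $c$ that stay in $I$, with $F(d)=0$ if $d\notin I$. Splitting on the first toss gives

$$\bar v_n(c)=s^n\big(F(1)+F(-1)\big).$$

An admissible path to $-c$ is a path in $I$ from $0$ to $1-c$, followed by a tail. The reflection $d\mapsto1-d$ preserves $I$, so

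$$\bar v_n(-c)=s^nF(1).$$

Finally, take a path from $-1$ to $c$ in $I$, and reflect it about $0$ up to its first visit to $0$. The result is a path from $1$ to $c$ in $I$, and this map is injective. Hence $F(-1)\le F(1)$, which completes the proof. ∎
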